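\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{The sharp semiconcavity exponent of the minimum time functional\\ with respect to the time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continelli and Pignotti proved that, for a fixed small delay $\tau$, the minimum time functional of the system $y'(t)=f(y(t-\tau),u(t))$ is semiconcave on a class of uniformly Lipschitz initial histories. We determine how far this extends when the delay is a variable too and may vanish. For dynamics of class $C^{1,1}$ in the state, under the Petrov and interior sphere conditions, the functional is jointly semiconcave in the history and in the small delay, up to $\tau=0$. The exponent is $2$ in the history and $6/5$ in the delay. The exponent $6/5$ is the best one valid in all dimensions: each larger one fails for some smooth system with a smooth target and a constant history. Under the same assumptions the minimum time has a right derivative at $\tau=0$, with a remainder bounded above by $C\tau^{4/3}$. This order is attained in the plane.
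\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 34K35, 49K40, 49L20

\section{Introduction}

We study the control system with a delayed state
\begin{equation}\label{CS}
\begin{cases}
y'(t)=f(y(t-\tau),u(t)), & t\ge 0,\\
y(t)=x(t), & t\le 0,
\end{cases}
\end{equation}
where $y(t)\in\R^n$, the control $u$ takes values in a compact set $U$, and $x$ is a prescribed history. For a compact target $\K\subset\R^n$, let $T(\tau,x)$ be the infimum of the times at which a solution of \eqref{CS} can be brought to $\K$.

For $\tau=0$, Cannarsa and Sinestrari \cite{CS1} proved that $T$ is semiconcave outside the target when the Petrov condition holds and $\K$ has the interior sphere property; see also \cite{CPS,CS2}. Continelli and Pignotti \cite{CP} carried this theory over to \eqref{CS}. Let $M$ bound $|f|$, let $L$ be the Lipschitz constant of $f$, and let $\mu$ be the Petrov constant. They showed that, on $M$-Lipschitz histories, $T(\tau,\cdot)$ is locally Lipschitz continuous if $\tau<\mu/(2ML)$, and semiconcave if $\tau<\mu/(6ML)$.

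In these results the delay is frozen. A small delay is, however, a perturbation of the classical problem, and its size is part of the data just as $x$ is. We ask whether the two theorems of \cite{CP} hold for the pair $(\tau,x)$, up to $\tau=0$. Lipschitz continuity extends easily. Semiconcavity extends only with a fractional exponent, which we identify. Set
\begin{equation}\label{omega}
\omega(\tau,\eps)=\min\Big\{\frac{\eps^2}{\tau},\ |\eps\tau|^{2/3}\Big\},\qquad \omega(0,0)=0 .
\end{equation}
Then $\omega(\tau,\eps)\le|\eps|^{6/5}$, with equality when $|\eps|=\tau^{5/4}$. Under the assumptions of Sect.~\ref{prel} we prove the following.
\begin{itemize}
\item On each set $\{0<T\le\Theta\}$ of small delays and $M$-Lipschitz histories,
\[
T(\tau+\eps,x+h)+T(\tau-\eps,x-h)-2T(\tau,x)\le C\big(\|h\|_\infty^2+|\eps|^{6/5}\big).
\]
For histories whose derivatives have uniformly bounded variation, $|\eps|^{6/5}$ can be replaced by $\omega(\tau,\eps)$ (Theorem \ref{main}).
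\item For every $\eta>0$ there is a smooth system, in a dimension depending on $\eta$, which attains the whole modulus $\omega$ up to a factor $\tau^\eta$ along a sequence of scales $\tau\to0$ (Theorem \ref{sharp}). Hence $6/5$ cannot be increased.
\item If $0<T(0,x)<\infty$, the right derivative $T_1$ of $T(\cdot,x)$ at $0$ exists, and $T(\tau,x)\le T(0,x)+T_1\tau+C\tau^{4/3}$ for small $\tau$ (Corollary \ref{zero}). In a planar example the remainder is exactly of order $\tau^{4/3}$ (Theorem \ref{plane}).
\end{itemize}
We assume no convexity of $f(z,U)$, and no existence, uniqueness or regularity of optimal controls.

Dependence on the delay has been studied from several sides. Hale and Ladeira \cite{HL} proved differentiability of solutions with respect to it, and Kunisch and Tr\"oltzsch \cite{KT} gave a second order analysis for problems in which the delay is the quantity to be optimized. For control problems, Clarke and Wolenski \cite{CW} studied the first order sensitivity of the value, and Bonalli, H\'eriss\'e and Tr\'elat \cite{BHT} the continuity of extremals. After \cite{CP}, Jiang, Mendico, Wei, Zeng and Zheng \cite{JMWZZ} obtained semiconcavity in the history and in the initial time for finite horizon problems with a given state-dependent delay. They work under convexity assumptions that make optimal controls Lipschitz continuous. We know of no earlier semiconcavity estimate with respect to the delay. A sharp fractional exponent of a different origin, namely a boundary condition, appears in \cite{MN}.

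The difficulty is that the trajectory of a measurable control is in general only Lipschitz continuous in $\tau$. The usual device of applying one arbitrary control to three nearby data therefore gives no more than $O(|\eps|)$. We obtain the two terms of \eqref{omega} by separate arguments. For $\eps^2/\tau$, we use the second variation to limit the correlation between the oscillations of a minimizer at times $t$ and $t-\tau$. For $|\eps\tau|^{2/3}$, we run the control at a speed adapted to the new delay, and keep it on schedule by random jumps. In the examples, the optimal control has to read a long list of symbols, spending time $\tau$ on each, and every jump along the list has a cost.

Sect.~\ref{prel} contains the assumptions and Sect.~\ref{lipsec} the Lipschitz estimate. Semiconcavity is proved in Sect.~\ref{scsec}, the examples are built in Sect.~\ref{exsec}, and Sect.~\ref{concl} lists what remains open.

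\section{Preliminaries}\label{prel}

We write $d_\K$ for the distance from $\K$, $a^+=\max\{a,0\}$, $a^-=(-a)^+$, and $|E|$ for the Lebesgue measure of a set $E$. For a function $g$ of one variable we put
\[
\Delta_\eps g(t)=g(t+\eps)+g(t-\eps)-2g(t).
\]
A second difference bounded above by $C|\eps|^{a}$ is what we call \emph{semiconcavity with exponent} $a$.

\subsection{The minimum time problem with a variable delay}

The standing assumptions are the following.
\begin{itemize}
\item[$(H_1)$] $f:\R^n\times U\to\R^n$ is continuous, $|f|\le M$, and $f(\cdot,u)$ is $L$-Lipschitz for every $u$.
\item[$(H_2)$] $U$ is a compact subset of a Euclidean space, and $\K\subset\R^n$ is compact and nonempty.
\item[$(H_3)$] The Jacobian $Df$ in the first variable exists and is locally Lipschitz in that variable, uniformly in $u$.
\item[$(H_4)$] There are $\mu,\sigma_0>0$ with this property: if $0<d_\K(z)<\sigma_0$, then $f(z,u_z)\cdot(z-\pi(z))\le-\mu\, d_\K(z)$ for some $u_z\in U$ and some point $\pi(z)\in\K$ nearest to $z$.
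\item[$(H_5)$] $\K$ is the union of the closed balls of some radius $r_0>0$ centered at the points of a compact set $\mathcal C$.
\end{itemize}
Conditions $(H_1)$--$(H_4)$ are those of \cite{CP}. The interior sphere condition $(H_5)$ is the standard sufficient condition for the semiconcavity of $d_\K$ assumed there; see \cite[Proposition 2.2.2]{CS2}.

Fix $\bar\tau>0$ with
\[
\bar\tau<\frac{\mu}{2ML}.
\]
This condition does not depend on the unit of time, so we may and do assume $\bar\tau\le1$. Let $\mathcal X$ be the set of $M$-Lipschitz functions $[-\bar\tau,0]\to\R^n$, with the uniform norm. A control is a Borel function $u:[0,\infty)\to U$. For $\tau\in[0,\bar\tau]$ and $x\in\mathcal X$, problem \eqref{CS} has a unique solution $y(\cdot\,;\tau,x,u)$, which is $M$-Lipschitz on $[-\bar\tau,\infty)$. We set
\[
T(\tau,x)=\inf\{t\ge0:\ y(t;\tau,x,u)\in\K\text{ for some control }u\},
\]
\[
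\mathcal R_\Theta=\{(\tau,x)\in[0,\bar\tau]\times\mathcal X:\ 0<T(\tau,x)\le\Theta\}.
\]
In Sects.~\ref{lipsec} and \ref{scsec} the number $\Theta>0$ is fixed. The constants $C$, and those implied by $O(\cdot)$, depend only on $n$, $\K$, $\Theta$, $\bar\tau$ and the bounds in $(H_1)$--$(H_5)$. In particular they do not depend on $\tau$.

\section{Lipschitz continuity in the delay and the history}\label{lipsec}

We start with a version of \cite[Proposition 3.2]{CP}, proved by the same iteration, in which the constants are visibly independent of the delay.

\begin{prop}\label{petrov}
If $\tau\in[0,\bar\tau]$, $x\in\mathcal X$ and $d_\K(x(0))<\sigma_0$, then $T(\tau,x)\le C d_\K(x(0))$.
\end{prop}
\begin{proof}
Let $z=x(0)$, $d=d_\K(z)>0$ and $\lambda=\min\{\bar\tau/\sigma_0,\mu/(2M^2)\}$. Use the control $u_z$ on $[0,\lambda d]$. On this interval $|y(t-\tau)-z|\le M\bar\tau$, so $y'(t)\cdot(z-\pi(z))\le-\mu d/2$. Hence
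\[
d_\K(y(\lambda d))^2\le(1-\mu\lambda+M^2\lambda^2)d^2\le(1-\mu\lambda/2)d^2 .
\]
The new history belongs to $\mathcal X$, so the step can be repeated. The distances and the durations decay geometrically.
\end{proof}

It is convenient to work with a fixed final time. For $c\in\mathcal C$ define
\[
\phi_c(z)=|z-c|^2-r_0^2,\qquad V_c(\tau,x,\theta)=\inf_u\phi_c(y(\theta;\tau,x,u)),\qquad V=\inf_{c\in\mathcal C}V_c ,
\]
on the convex set
\[
\mathcal D=[0,\bar\tau]\times\Big\{x\in\mathcal X:\ |x(0)|\le\max_{z\in\K}|z|+M(\Theta+1)\Big\}\times[0,2\Theta].
\]
It contains $\mathcal R_\Theta\times[0,2\Theta]$. Up to time $2\Theta$ the corresponding trajectories stay in a fixed ball, on which $Df$ is Lipschitz.

\begin{lem}\label{mayer}
The functions $V_c$ and $V$ are $C$-Lipschitz on $\mathcal D$. If $(\tau,x)\in\mathcal R_\Theta$, then $V(\tau,x,\theta)\ge0$ for $\theta\le T(\tau,x)$, with equality at $\theta=T(\tau,x)$, and
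\begin{equation}\label{TV}
T(\tau,x)\le\theta+C\,V(\tau,x,\theta)^+,\qquad \theta\in[0,2\Theta].
\end{equation}
Moreover, \eqref{TV} holds at every point of $\mathcal D$ where $V<2r_0\sigma_0$.
\end{lem}
\begin{proof}
Two trajectories with the same control and delays $\tau,\tilde\tau$ satisfy
\[
|y(t-\tau)-\tilde y(t-\tilde\tau)|\le M|\tau-\tilde\tau|+\sup_{r\le t}|y(r)-\tilde y(r)|,
\]
and Gronwall's inequality gives the Lipschitz bound. We have $V\ge0$ for $\theta<T(\tau,x)$, and $V\le 0$ at every time at which some trajectory is in $\K$. By continuity, $V=0$ at $\theta=T(\tau,x)$.

Next, $2r_0d_\K\le(\inf_c\phi_c)^+$. If $V<2r_0\sigma_0$, follow an almost optimal control for $V$ until time $\theta$ and then apply Proposition \ref{petrov}. This gives \eqref{TV}. If $V\ge2r_0\sigma_0$, then \eqref{TV} follows from $T\le\Theta$.
\end{proof}

\begin{thm}\label{lip}
Assume $(H_1)$--$(H_5)$. Then $T$ is Lipschitz continuous on $\mathcal R_\Theta$, and each point of $\mathcal R_\Theta$ has a neighborhood in $[0,\bar\tau]\times\mathcal X$ contained in $\mathcal R_{2\Theta}$.
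\end{thm}
\begin{proof}
Let $(\tau,x)\in\mathcal R_\Theta$ and $\theta=T(\tau,x)$. Then $V(\tilde\tau,\tilde x,\theta)\le C(|\tilde\tau-\tau|+\|\tilde x-x\|_\infty)$. Both claims follow from \eqref{TV} at $(\tilde\tau,\tilde x,\theta)$, since $\tilde x(0)\notin\K$ for $\tilde x$ near $x$.
\end{proof}

\section{Semiconcavity in the delay and the history}\label{scsec}

\begin{thm}\label{main}
Assume $(H_1)$--$(H_5)$ and $\bar\tau<\mu/(2ML)$. If $(\tau,x)$ and $(\tau\pm\eps,x\pm h)$ belong to $\mathcal R_\Theta$, then
\begin{equation}\label{mainest}
T(\tau+\eps,x+h)+T(\tau-\eps,x-h)-2T(\tau,x)\le C\big(\|h\|_\infty^2+\omega(\tau,\eps)+|\eps|^{4/3}\big).
\end{equation}
In particular the left side is at most $C(\|h\|_\infty^2+|\eps|^{6/5})$. If $(x+h)'$ and $(x-h)'$ have total variation at most $\mathcal V$, the term $|\eps|^{4/3}$ in \eqref{mainest} can be replaced by $\eps^2\sqrt{\mathcal V}$.
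\end{thm}

The proof rests on two estimates of
\[
\Delta V_c:=V_c(\tau+\eps,x+h,\theta+s)+V_c(\tau-\eps,x-h,\theta-s)-2V_c(\tau,x,\theta),
\]
where the three points belong to $\mathcal D$ and $\tau,\theta>0$. Note that $|\eps|\le\tau$ and $|s|\le\theta$.

In both, a reference trajectory $y=y(\cdot\,;\tau,x,u)$ on $[0,\theta]$ is extended by reflection. Let $t\mapsto\hat t$ be the even $2\theta$-periodic map which is the identity on $[0,\theta]$. Then $|t-\hat t|\le2\operatorname{dist}(t,[0,\theta])$. For $t\in\R$ set
\begin{equation}\label{AY}
A(t)=Df(y(\hat t-\tau),u(\hat t)),\qquad Y(t)=x(0)+\int_0^t f(y(\hat r-\tau),u(\hat r))\,dr .
\end{equation}
Thus $Y=y$ on $[0,\theta]$, and
\begin{equation}\label{sym}
Y(t)+Y(-t)=2y(0),\qquad Y(\theta+t)+Y(\theta-t)=2y(\theta).
\end{equation}

\subsection{Small increments of the delay}

The following lemma uses the Riccati equation of the classical theory of the second variation. What matters is that its constant does not depend on the size of the coefficients.

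\begin{lem}\label{riccati}
Let $J=[t_0,t_1]$ have length at most $1$, let $\mathsf A,\mathsf B\in L^\infty(J;\R^{d\times m})$ and let $\Gamma>0$. Suppose that for all $\beta\in L^2(J;\R^m)$, with $\xi(t)=\int_{t_0}^t\mathsf B\beta$,
\begin{equation}\label{pos}
\int_J\Big(\tfrac12|\beta|^2+2\xi\cdot\mathsf A\beta+\Gamma|\xi|^2\Big)dt+\Gamma|\xi(t_1)|^2\ge0 .
\end{equation}
If $p'=\mathsf A\beta$ and $q'=\mathsf B\beta$ for some $\beta\in L^2$, and $|p|,|q|\le\Gamma$ on $J$, then
\[
\Big|\int_Jp\cdot q'\,dt\Big|\le C(d,\Gamma)\,\big(1+\|\beta\|_{L^2}\big).
\]
\end{lem}
\begin{proof}
Solve backwards the equation
\[
S'=(\mathsf A+S\mathsf B)(\mathsf A+S\mathsf B)^\top-\Gamma I,\qquad S(t_1)=\Gamma I .
\]
The solution is symmetric and $S\le2\Gamma I$. While it exists, completing the square shows that $\xi_0\cdot S(t)\xi_0$ is the minimum over $\beta$ of
\[
\int_t^{t_1}\big(|\beta|^2+2\xi\cdot\mathsf A\beta+\Gamma|\xi|^2\big)dr+\Gamma|\xi(t_1)|^2,\qquad \xi(r)=\xi_0+\int_t^r\mathsf B\beta .
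\]
By \eqref{pos}, applied to $\beta$ extended by zero, this quantity is at least $\frac12\|\beta\|_{L^2}^2-K|\xi_0|\|\beta\|_{L^2}$, with $K$ independent of $t$. So $S$ is bounded below, and it exists on all of $J$. The constant $K$ will not be used again.

Put $\nu=2\Gamma+1$, $P=(\nu I-S)^{-1}$ and $Q=P(\mathsf A+S\mathsf B)$. Then $0<P\le I$ and $P'=QQ^\top-\Gamma P^2$. Taking traces gives $\int_J|Q|^2\le d(1+\Gamma)$, and hence $\int_J|P'|\le C(d,\Gamma)$. Since $PS=\nu P-I$, the function $w=p+\nu q$ satisfies $q'=Pw'-Q\beta$. Therefore
\[
\int_Jp\cdot q'=\Big[\tfrac12w\cdot Pw-\tfrac\nu2|q|^2\Big]_{t_0}^{t_1}-\tfrac12\int_Jw\cdot P'w-\int_Jw\cdot Q\beta ,
\]
and each term has the required bound.
\end{proof}

\begin{prop}\label{small}
Let $|\eps|\le\tau/2$, and let $x,h$ be of class $C^2$ with $\int_{-\bar\tau}^0|(x\pm h)''|\le\mathcal V$. Then
\begin{equation}\label{smallest}
\Delta V_c\le C\Big(\|h\|_\infty^2+s^2+\frac{\eps^2}{\tau}+\eps^2\sqrt{\mathcal V}\Big).
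\end{equation}
\end{prop}
\begin{proof}
\emph{Step 1: regularization.} Choose $u_1,\dots,u_m\in U$, and let $f_i$ be a mollification of $f(\cdot,u_i)$. Take as controls the measurable functions $\alpha$ with values in the probability simplex of $\R^m$. For $\gamma>0$, minimize
\begin{equation}\label{reg}
\phi_c(y(\theta))+\gamma\int_0^\theta\sum_i\alpha_i\log\alpha_i\,dt,\qquad y'(t)=\sum_i\alpha_i(t)f_i(y(t-\tau)).
\end{equation}
Trajectories depend continuously on $\alpha$ in the weak$^*$ topology, vertex-valued controls are weak$^*$ dense, and the entropy is bounded and convex. Hence \eqref{reg} has a minimizer and its value is continuous on $\mathcal D$. Moreover, this value is as close to $V_c$ as we wish, if the $u_i$ form a fine net of $U$ and then $\gamma$ and the mollification scale are small. It suffices to prove \eqref{smallest} for this value, with $C$ independent of these choices.

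Let $g(\lambda)$ be the value of \eqref{reg} at $(\tau+\lambda\eps,x+\lambda h,\theta+\lambda s)$. If
\[
\limsup_{\kappa\to0}\kappa^{-2}\Delta_\kappa g(\lambda)\le\Lambda\quad\text{for all }\lambda\in(-1,1),
\]
then $g(\lambda)-\Lambda\lambda^2/2$ is concave, and so $\Delta_1g(0)\le\Lambda$. Along the segment the delay is at least $\tau/2$, and the second derivative of the history has $L^1$ norm at most $\mathcal V$. So it is enough to bound the upper limit at one interior point, which we call $(\tau,x,\theta)$ again, by the right side of \eqref{smallest}.

Let $(\alpha,y)$ be a minimizer at this point, and define $A,Y$ by \eqref{AY} for the dynamics in \eqref{reg}. Define the adjoint state by
\[
\psi(\theta)=\nabla\phi_c(y(\theta)),\qquad \psi'(t)=-a(t+\tau),
\]
where $a=A^\top\psi$ on $[0,\theta]$ and $a=0$ after $\theta$. Then $|\psi|+|\psi'|\le C$. If $\eta=0$ on $[-\tau,0]$, integration by parts gives
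\begin{equation}\label{dual}
\psi(\theta)\cdot\eta(\theta)=\int_0^\theta\psi(t)\cdot\big(\eta'(t)-A(t)\eta(t-\tau)\big)dt .
\end{equation}
By the first order optimality condition, for almost every $t$ the vector $\alpha(t)$ minimizes $\sum_i\alpha_i\big(\psi(t)\cdot f_i(y(t-\tau))+\gamma\log\alpha_i\big)$ over the simplex. Thus
\begin{equation}\label{gibbs}
\gamma\log\alpha_i(t)+\psi(t)\cdot f_i(y(t-\tau))\quad\text{does not depend on }i .
\end{equation}
Consequently the $\alpha_i$ are bounded away from zero, and $\alpha$, $a$, $y'$ are Lipschitz on $[0,\theta]$. We use these last facts only qualitatively.

\emph{Step 2: the second difference.} In this step we write $(\eps,h,s)$ for $\kappa(\eps,h,s)$, and put $\delta=|\eps|+\|h\|_\infty+|s|$. Let $y_\pm$ be the trajectory with delay $\tau\pm\eps$, history $x\pm h$ and control $t\mapsto\alpha(\widehat{t\mp\eps})$. By the symmetry of the reflection, the entropy integrals of these controls over $[0,\theta\pm s]$ add up to twice that of $\alpha$.

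Let $R_\pm(t)=y_\pm(t)-Y(t\mp\eps)$. Gronwall's inequality gives $R_\pm,R_\pm'=O(\delta)$ on $[0,\theta+|s|]$. Expand the dynamics to first order and shift the variable of integration by $\eps$. Since the integrand is $O(\delta)$, restoring the limits of integration costs $O(\delta^2)$, and we get
\[
R_\pm(t)=R_\pm(0)+\int_0^tA(r)\,(y_\pm-y)(r-\tau)\,dr+O(\delta^2),\qquad t\in[0,\theta].
\]
By \eqref{sym}, $\bar R=R_++R_-$ vanishes at $0$. The function $y_++y_--2y$ vanishes at negative times and equals $\bar R+\Delta_\eps Y$ on $[0,\theta]$. Hence
\[
\bar R(t)=\int_{[\tau,t]}A(r)\,(\bar R+\Delta_\eps Y)(r-\tau)\,dr+O(\delta^2),
\]
where $[\tau,t]$ is empty if $t<\tau$. By Gronwall's inequality, $\bar R$ is within $O(\delta^2)$ of the solution of this equation without remainder, to which we apply \eqref{dual}. Also, by \eqref{sym},
\[
y_+(\theta+s)+y_-(\theta-s)-2y(\theta)=\bar R(\theta)+O(\delta^2),\qquad y_\pm(\theta\pm s)-y(\theta)=O(\delta).
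\]
So the second difference of the costs equals $\int_{[\tau,\theta]}a(t)\cdot\Delta_\eps Y(t-\tau)\,dt+O(\delta^2)$.

Now divide by $\kappa^2$ and let $\kappa\to0$. Since $Y'$ is Lipschitz, dominated convergence applies, and it remains to prove that
\begin{equation}\label{goal}
\Big|\int_{[\tau,\theta]}a(t)\cdot y''(t-\tau)\,dt\Big|\le C\Big(\frac1\tau+\sqrt{\mathcal V}\Big).
\end{equation}

\emph{Step 3: an identity.} For $\beta\in\R^m$ with $\sum_i\beta_i=0$ put
\[
|\beta|_t^2=2\gamma\sum_i\frac{\beta_i^2}{\alpha_i(t)},\qquad
\mathsf A(t)\beta=\sum_i\beta_iDf_i(y(t-\tau))^\top\psi(t),\qquad
\mathsf B(t)\beta=\sum_i\beta_if_i(y(t-\tau)).
\]
On $[0,\theta]$ we have
\begin{equation}\label{der}
a'=\mathsf A\alpha'+O(1),\qquad y''=\mathsf B\alpha'+O(1).
\end{equation}
Let $N=\lceil\theta/\tau\rceil\le C/\tau$, let $I_k=[(k-1)\tau,k\tau]\cap[0,\theta]$, and set
\[
D_k=\int_{I_k}a(t)\cdot y''(t-\tau)\,dt,\qquad F_k=\int_{I_k}|\alpha'(t)|_t^2\,dt .
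\]
Then $|D_1|\le C\mathcal V$ and $D_{N+1}=0$. Differentiate \eqref{gibbs}, multiply by $\alpha_i'$ and sum over $i$. By \eqref{der},
\[
\tfrac12|\alpha'(t)|_t^2=a(t+\tau)\cdot y''(t)-a'(t)\cdot y'(t-\tau)+O(1).
\]
Integrating over $I_k$, and integrating the second term by parts, we find
\begin{equation}\label{FD}
\tfrac12F_k=D_{k+1}+D_k+O(1),\qquad 1\le k\le N.
\end{equation}

\emph{Step 4: the second variation.} Let $\beta$ be bounded with $\sum_i\beta_i=0$. Let $\eta$ solve $\eta'=A\,\eta(\cdot-\tau)+\mathsf B\beta$, with $\eta=0$ on $[-\tau,0]$. The control $\alpha+\lambda\beta$ is admissible for small $|\lambda|$, so the second derivative of \eqref{reg} at $\lambda=0$ is nonnegative. Using \eqref{dual} and the bound on $D^2f_i$, we obtain
\begin{equation}\label{second}
\int_0^\theta\Big(\tfrac12|\beta|_t^2+2\,\eta(t-\tau)\cdot\mathsf A\beta+C|\eta|^2\Big)dt+C|\eta(\theta)|^2\ge0 .
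\end{equation}
By density this holds for $\beta\in L^2$.

Fix $2\le k\le N$, and let $J=I_k-\tau=[t_0,t_1]\subset I_{k-1}$. Take $\beta$ supported in $J\cup I_k$. For $t\in J$ write
\[
\beta^1(t)=\beta(t),\quad \beta^2(t)=\beta(t+\tau),\quad
\xi^1(t)=\int_{t_0}^t\mathsf B(r)\beta^1(r)\,dr,\quad \xi^2(t)=\int_{t_0}^t\mathsf B(r+\tau)\beta^2(r)\,dr .
\]
Since $|J|\le\tau$, we have $\eta(t-\tau)=0$ and $\eta(t)=\xi^1(t)$ for $t\in J$. The primitive $\int_0^t\mathsf B\beta$ is constant on each interval outside $J\cup I_k$. So, with $\xi=(\xi^1,\xi^2)$, Gronwall's inequality gives
\[
\int_0^\theta|\eta|^2+|\eta(\theta)|^2\le C\Big(\int_J|\xi|^2+|\xi(t_1)|^2\Big).
\]
Thus \eqref{second} implies \eqref{pos} with $d=2n$ and $\Gamma=C$, for the maps
\[
(\beta^1,\beta^2)\mapsto(\mathsf A(t+\tau)\beta^2,0),\qquad
(\beta^1,\beta^2)\mapsto(\mathsf B(t)\beta^1,\mathsf B(t+\tau)\beta^2).
\]
Here we use bases orthonormal for $|\cdot|_t$ and $|\cdot|_{t+\tau}$, chosen continuously in $t$.

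Apply Lemma \ref{riccati} to the pair $(\alpha'(t),\alpha'(t+\tau))$, with $p(t_0)=q(t_0)=0$. By \eqref{der}, $p$ and $q$ differ from $(a(t+\tau),0)$ and $(y'(t),y'(t+\tau))$ by functions of norm $O(1)$ in $W^{1,\infty}(J)$. So $p,q=O(1)$, and an integration by parts gives $\int_Jp\cdot q'=D_k+O(1)$. We conclude that
\[
|D_k|\le C\big(1+\sqrt{F_{k-1}}+\sqrt{F_k}\big),\qquad 2\le k\le N .
\]
Summing over $k$, and using \eqref{FD} and Young's inequality,
\[
\sum_{k=2}^N|D_k|\le CN+C\sum_{k=1}^N\sqrt{|D_k|}\le CN+C\sqrt{\mathcal V}+\frac12\sum_{k=2}^N|D_k| .
\]
This proves \eqref{goal}.
\end{proof}

\subsection{Large increments of the delay}

If the delay changes from $\tau$ to $\tau'$ and the control is run at speed $\tau/\tau'$, then control values which were one delay apart remain so. But the control drifts off schedule. The next lemma corrects this by few jumps, while keeping the law of the error fixed. Keeping an error stationary is an idea used for vector balancing in \cite{LSS}, and averaging over translates is in the spirit of \cite{Kr}.

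\begin{lem}\label{jump}
Let $\mathcal Y:\R\to\R^d$ be Lipschitz and let $\lambda,\ell>0$. There is a random path $(\sigma(t),\mathcal Z(t))\in\R\times\R^d$, $t\ge0$, with the following properties.
\begin{itemize}
\item[(i)] $\sigma$ is piecewise affine with slope $\lambda$, and $\mathcal Z$ is Lipschitz with $\mathcal Z'=\mathcal Y'(\sigma)$.
\item[(ii)] For each $t$, the $d+1$ coordinates of $\big(\sigma(t)-t,\ \mathcal Z(t)-\mathcal Y(\sigma(t))\big)$ are independent, each with density proportional to $1/\cosh(\cdot/\ell)$.
\item[(iii)] The expected number of jumps of $\sigma$ in $[0,t]$ is at most $C|\lambda-1|\,t/\ell$, where $C$ depends only on $d$ and the Lipschitz constant of $\mathcal Y$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\rho$ be the product density in (ii), and put
\[
m(t,\sigma,z)=\rho(\sigma-t,z-\mathcal Y(\sigma)),\qquad k=(\lambda-1)\,\partial_\sigma m .
\]
Then $|k|\le C|\lambda-1|\,m/\ell$ and $\int k^+d\sigma=\int k^-d\sigma$. The flow
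\[
(\sigma,z)\mapsto\big(\sigma+\lambda t,\ z+\lambda^{-1}(\mathcal Y(\sigma+\lambda t)-\mathcal Y(\sigma))\big)
\]
preserves Lebesgue measure. If $\mathrm D$ denotes the time derivative along it, the chain rule gives $\mathrm Dm=k$.

Start with the law $m(0,\cdot)$ and follow the flow. At rate $k^-/m$, keep $z$ and draw a new $\sigma$ from the density $k^+/\int k^+d\sigma$; where this integral vanishes, make no jumps. This is a piecewise deterministic Markov process \cite{Da} with rate at most $C|\lambda-1|/\ell$, so (i) and (iii) hold. Its law $\nu$ solves, in integrated form, the forward equation
\[
\mathrm D\nu=-\frac{k^-}{m}\,\nu+\frac{k^+}{\int k^+d\sigma}\int\frac{k^-}{m}\,\nu\,d\sigma .
\]
The right side is a bounded operator in total variation, so the solution is unique. Since $\nu=m$ is a solution, (ii) follows.
\end{proof}

\begin{prop}\label{large}
We have $\Delta V_c\le C\big(\|h\|_\infty^2+s^2+|\eps\tau|^{2/3}+\tau^2\big)$.
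\end{prop}
\begin{proof}
By continuity we may assume $|\eps|<\tau$. Let $u$ be any control, and define $y$, $A$, $Y$ as in \eqref{AY}. Put
\[
\tau'=\tau+\eps,\qquad\lambda=\tau/\tau',\qquad\ell=|\eps\tau|^{1/3}+\tau,\qquad\delta=\ell+\|h\|_\infty+|s| .
\]
Apply Lemma \ref{jump} to $\mathcal Y(t)=(Y(t),\int_0^tA)$, and write $\mathcal Z=(Z,Z_A)$ and $W=Z-Y(\sigma)$. Let $\zeta$ be a random variable with the law of $\sigma(t)-t$. All times $t$ below lie in $[0,\theta+|s|]$. The number $N$ of jumps in this interval satisfies
\begin{equation}\label{cuts}
\tau'^{\,2}\,\E N\le C\tau'|\eps|/\ell\le C\ell^2 .
\end{equation}

Let $y_+$ be the random trajectory with delay $\tau'$, history $x+h$ and control $u(\widehat{\sigma(t)})$. Set
\[
R=y_+-Z,\qquad e(t)=y_+(t-\tau')-y\big(\widehat{\sigma(t)}-\tau\big).
\]
Then
\begin{equation}\label{Req}
|R'|\le L|e|,\qquad R'=A(\sigma)e+O(|e|^2),
\end{equation}
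and $|e|\le|R|+|W|+C(\tau+|\sigma-t|+|s|)$. Also $\E|R(0)|^2\le C\delta^2$, and $\E R(0)=h(0)$ by \eqref{sym}. Gronwall's inequality yields, for every $t$,
\begin{equation}\label{L2}
\E|R(t)|^2+\E|e(t)|^2\le C\delta^2 .
\end{equation}

We now compute $\E R$ up to $O(\delta^2)$. Let $q(r)=(Y(r)-Y(r-\tau))/\tau$, so that $|q|\le M$. Then
\[
e=R+W-\eps\,q(\sigma)+e_1+e_2,
\]
where
\[
e_1=\tau'q(\sigma)-\big(y_+(t)-y_+(t-\tau')\big),\qquad e_2=Y(\sigma-\tau)-y(\hat\sigma-\tau).
\]
We always have $|e_1|\le2M\tau'$. Suppose that $t\ge\tau'$ and that there is no jump in $[t-\tau',t]$. Then $Z(t)-Z(t-\tau')=\tau'q(\sigma(t))$, because $\lambda\tau'=\tau$, and so $e_1=R(t-\tau')-R(t)$. By \eqref{cuts}--\eqref{L2},
\[
\E\int|e_1|\,dt\le C\tau'\delta+C\tau'^{\,2}(1+\E N)\le C\delta^2 .
\]
The term $e_2$ vanishes when $\sigma\in[\tau,\theta]$, and is always $O(\tau+|\sigma-t|+|s|)$. For fixed $\zeta$, the times $t$ with $t+\zeta\notin[\tau,\theta]$ form a set of measure $O(\tau+|\zeta|+|s|)$. Hence $\E\int|e_2|\,dt\le C\delta^2$.

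Three terms remain. First, $\E[A(\sigma(t))W(t)]=0$ by Lemma \ref{jump}(ii). Second,
\[
\eps\,\E\int_0^t(Aq)(\sigma(r))\,dr=\eps\,\E\int_\zeta^{t+\zeta}Aq=\eps\int_0^tAq+O(\delta^2).
\]
Third, $P(t)=Z_A(t)-\int_0^tA$ satisfies $P'=A(\sigma)-A$ and $\E|P(t)|^2\le C\ell^2$. Integration by parts, \eqref{Req} and \eqref{L2} give $\E\int_0^tP'R=O(\delta^2)$. Inserting all this in \eqref{Req}, we obtain
\begin{equation}\label{mean}
\E R(t)=h(0)+\int_0^tA(r)\,\E R(r)\,dr-\eps\int_0^tAq+O(\delta^2).
\end{equation}

Repeat the construction with $(-\eps,-h)$, and call the two outcomes $y_\pm$, $R_\pm$. Adding the two equations \eqref{mean} and using Gronwall's inequality gives $\E R_+(\theta)+\E R_-(\theta)=O(\delta^2)$. Moreover,
\[
\E y_\pm(\theta\pm s)=\E Y(\theta\pm s+\zeta)+\E R_\pm(\theta)+O(\delta^2).
\]
Since $\zeta$ is symmetric, \eqref{sym} gives
\[
\E y_+(\theta+s)+\E y_-(\theta-s)-2y(\theta)=O(\delta^2).
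\]
By \eqref{L2} and Lemma \ref{jump}(ii), also $\E|y_\pm(\theta\pm s)-y(\theta)|^2\le C\delta^2$. As $\phi_c$ is quadratic,
\[
\E\phi_c(y_+(\theta+s))+\E\phi_c(y_-(\theta-s))\le2\phi_c(y(\theta))+C\delta^2 .
\]
Almost every realization is an ordinary control, so each expectation bounds the corresponding value of $V_c$ from above. Taking the infimum over $u$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\Omega$ be the expression in parentheses in \eqref{mainest}, or its variant containing $\mathcal V$. We first show that, for $\theta=T(\tau,x)$ and $|s|\le\theta$,
\begin{equation}\label{Vest}
\Delta V_c\le C(\Omega+s^2).
\end{equation}

(Case I) Let $\tau>0$ and $|\eps|\ge\frac12\tau^{5/4}$. Then $|\eps\tau|^{2/3}+\tau^2\le C\omega(\tau,\eps)$, and Proposition \ref{large} applies.

(Case II) Let $|\eps|<\frac12\tau^{5/4}$, so that $\omega=\eps^2/\tau$. Extend $x$ and $h$ by constants and mollify them at a scale $\eta\le1$. This preserves the Lipschitz bounds, does not increase $\|h\|_\infty$, and changes $\Delta V_c$ by $O(\eta)$. Proposition \ref{small} gives
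\[
\Delta V_c\le C\big(\|h\|_\infty^2+s^2+\eps^2/\tau+\eps^2\eta^{-1/2}+\eta\big).
\]
Take $\eta=|\eps|^{4/3}$, or let $\eta\to0$ if $\eps=0$. If $(x\pm h)'$ have variation at most $\mathcal V$, then Proposition \ref{small} applies with $\mathcal V+2M$ for every $\eta$, and we let $\eta\to0$.

(Case III) Let $\tau=0$. Then $\eps=0$, and \eqref{Vest} follows from Proposition \ref{large} by continuity.

Since \eqref{Vest} is uniform in $c$, it holds for $V=\inf_cV_c$. Write $T_\pm=T(\tau\pm\eps,x\pm h)$. By symmetry we may assume $T_-\le T_+$. Take $s=(\theta-T_-)^+$. By Theorem \ref{lip}, $s^2\le C(\eps^2+\|h\|_\infty^2)\le C\Omega$. By Lemma \ref{mayer}, $V(\tau,x,\theta)=0$ and $V(\tau-\eps,x-h,\theta-s)\ge0$. Hence $V(\tau+\eps,x+h,\theta+s)\le C\Omega$, and \eqref{TV} gives
\[
T_+\le\theta+s+C\Omega .
\]
If $s>0$, then $T_-=\theta-s$. If $s=0$, then $T_-\le T_+\le\theta+C\Omega$. In both cases \eqref{mainest} follows.
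\end{proof}

\begin{cor}\label{zero}
Assume $(H_1)$--$(H_5)$, and let $x\in\mathcal X$ satisfy $0<T(0,x)<\infty$. Then $T(\cdot,x)$ has a finite right derivative $T_1$ at $0$, and for small $\tau$
\[
T(\tau,x)\le T(0,x)+T_1\tau+C\tau^{4/3}.
\]
\end{cor}
\begin{proof}
Let $g=T(\cdot,x)$ and $q(\tau)=(g(\tau)-g(0))/\tau$. By Theorem \ref{lip}, near $0$ the function $q$ is bounded and Theorem \ref{main} applies. Fix small $0<a<b$, and let $g_k$ be the piecewise affine interpolant of $g$ on $[0,b]$ with mesh $2^{-k}b$. On each cell of this mesh, $g_k-g_{k+1}$ is a tent function whose signed height is at most $C(2^{-k}b)^{6/5}$. So $g_k(a)-g_{k+1}(a)\le Ca(2^{-k}b)^{1/5}$. Summing over $k\ge0$ gives $q(b)\le q(a)+Cb^{1/5}$. Hence $q$ has a limit $T_1$ at $0$.

Next, \eqref{mainest} with $\eps=\tau$ and $h=0$ gives $q(2\tau)\le q(\tau)+C\tau^{1/3}$. Summing over dyadic scales, we get $q(\tau)\le T_1+C\tau^{1/3}$.
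\end{proof}

\section{Optimality of the exponents}\label{exsec}

We call a problem \emph{smooth} if it satisfies $(H_1)$--$(H_5)$, the boundary of $\K$ is of class $C^\infty$, and $f$ is the restriction of a $C^\infty$ function of $(z,u)$. In this section the history is identically zero, and we write $T(\tau)=T(\tau,0)$. The constants $c,C>0$ may depend on the example.

\begin{thm}\label{sharp}
For every $\eta>0$ there are a smooth problem with $T(0)=1$, in a dimension depending on $\eta$, and a sequence $\tau_m\to0$, such that
\[
\Delta_\eps T(\tau_m)\ge c\,\tau_m^\eta\,(\eps\tau_m)^{2/3}\qquad\text{for }\tau_m^{5/4}\le\eps\le\tau_m/2,
\]
\[
\max_{|\tau-\tau_m|\le\tau_m/2}\Delta_\eps T(\tau)\ge c\,\tau_m^\eta\,\frac{\eps^2}{\tau_m}\qquad\text{for }0<\eps\le\tau_m^{5/4}.
\]
In particular, $\Delta_\eps T(\tau_m)\ge c\,\eps^{6/5+\eta}$ for $\eps=\tau_m^{5/4}$.
\end{thm}

\begin{thm}\label{plane}
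There are a smooth problem in $\R^2$ with $U=[-1,1]$, and a number $\kappa>0$, such that for all small $\tau\ge0$
\[
c\,\tau^{4/3}\le T(\tau)-1+\kappa\tau\le C\tau^{4/3}.
\]
\end{thm}

Both examples come from the fact that a delay produces an interaction of range $\tau$ between the values of the control. Let $b(u)\in\R^d$ and $\Phi(w,u)\in\R$ be smooth functions, let $S$ be a symmetric $d\times d$ matrix, and put $G(u,\tilde u)=Sb(u)\cdot b(\tilde u)$. For a control $u$ let $w(t)=\int_0^{t^+}b(u)$, and
\[
E_\tau(\theta,u)=\int_0^\theta\Phi(w(t-\tau),u(t))\,dt+\iint_{\Sigma_\tau(\theta)}G(u(t),u(r))\,dr\,dt,
\]
where $\Sigma_\tau(\theta)=\{(t,r):0<r<t<\theta,\ t-r<\tau\}$.

\begin{lem}\label{real}
Let $U$ be compact. For every small $\kappa>0$ there is a smooth problem in $\R^{1+d}$ with the following property. For $0\le\tau\le1$, every control $u$ steers the zero history to the target, and its first hitting time $\theta$ satisfies
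\[
\tfrac12\le\theta\le2,\qquad\theta=1+\kappa E_\tau(\theta,u).
\]
\end{lem}
\begin{proof}
Write the state as $z=(v,w)\in\R\times\R^d$, and set
\[
f_0(z,u)=\big(1-\kappa\Phi(w,u)+\kappa\,Sb(u)\cdot w,\ b(u)\big).
\]
Fix $\varrho>2(2+\max_U|b|)$ and a smooth cutoff $0\le\chi\le1$, equal to $1$ on the ball $B_\varrho$ and supported in $B_{2\varrho}$. Let $g_0$ be a smooth convex function which equals $1-v$ on $B_{2\varrho}$ and tends to $+\infty$ at infinity. Let $\tilde\chi$ be smooth, compactly supported and equal to $1$ on $\{g_0\le1\}$. Define
\[
g=g_0+\tfrac\kappa2\,\chi\,Sw\cdot w,\qquad\K=\{g\le0\},\qquad f=\chi f_0-(1-\chi)\tilde\chi\,\nabla g_0 .
\]
Conditions $(H_1)$--$(H_3)$ hold. Since $g_0$ is convex and $\min g_0<-1$, its gradient does not vanish on the compact set $\{|g_0|\le1\}$. On this set, for $\kappa=0$ and every $u$,
\[
\nabla g\cdot f=-\chi-(1-\chi)|\nabla g_0|^2\le-c .
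\]
For small $\kappa$ such a bound persists, and $\{g=0\}\subset\{|g_0|<1\}$. So $\K$ is a compact smooth domain, which gives $(H_5)$, and all velocities point strictly inward on $\partial\K$, which gives $(H_4)$.

For small $\kappa$, every trajectory from the zero history stays in $B_\varrho$ up to time $2$. There
\[
\frac{d}{dt}g(y(t))=-1+\kappa\Phi(w(t-\tau),u(t))+\kappa\,Sb(u(t))\cdot\big(w(t)-w(t-\tau)\big).
\]
Hence $g(y(t))=1-t+\kappa E_\tau(t,u)$. It remains to take $\kappa$ so small that $\kappa|E_\tau|<\frac12$ on $[0,2]$.
\end{proof}

The planar example is modelled on M\"uller's functional \cite{Mu}, in which a cost per switch competes with a confining term. Here the cost per switch is created by the delay.

\begin{proof}[Proof of Theorem \ref{plane}]
Take $d=1$, $b(u)=u$, $S=-1$ and $\Phi=w^2$. Since $|\Sigma_\tau(\theta)|=\tau\theta-\tau^2/2$, Lemma \ref{real} gives $(1+\kappa\tau)\theta=1+\kappa\mathcal E+\kappa\tau^2/2$, where
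\[
\mathcal E=\int_0^{\theta-\tau}w^2\,dt+\iint_{\Sigma_\tau(\theta)}\big(1-u(t)u(r)\big)\,dr\,dt .
\]
We show that $\inf_u\mathcal E$ is of order $\tau^{4/3}$. Let $\ell=\tau^{2/3}$. If $u$ alternates between $1$ and $-1$ on intervals of length $\ell$, then $\mathcal E\le C(\ell^2+\tau^2/\ell)\le C\tau^{4/3}$.

Conversely, let $u$ be arbitrary and let $I\subset[0,\frac14]$ be an interval of length $\ell$. Let $\bar u(t)$ and $\bar w(t)$ be the means of $u$ and $w$ over $[t,t+\tau]\subset I$. If $|\bar u(t)|\le\frac12$ for some $t$, the pairs in $[t,t+\tau]$ contribute $\frac12\tau^2(1-\bar u(t)^2)\ge\frac38\tau^2$ to the double integral. Otherwise the continuous function $\bar w'=\bar u$ has constant sign and modulus above $\frac12$, so that $\int_Iw^2\ge\int\bar w^2\ge c\ell^3=c\tau^2$. Summing over $c/\ell$ disjoint intervals gives $\mathcal E\ge c\tau^{4/3}$.
\end{proof}

For Theorem \ref{sharp} we need to know the cost of advancing an integer counter at rate $1/\tau$, when values which differ by two or more should be at least $\tau+\eps$ apart in time.

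\begin{lem}\label{count}
Let $\tau$ be small and $\tau^{5/4}\le\eps\le\tau/2$. For a measurable function $j:[0,\frac12]\to\mathbb Z$ let
\[
\mathcal B=\{(t,r)\in\Sigma_{\tau+\eps}(\tfrac12):\ |j(t)-j(r)|\ge2\}.
\]
Then, with an absolute constant $c>0$,
\[
|\mathcal B|+\int_0^{1/2}(\tau j(t)-t)^2\,dt\ge c\,(\eps\tau)^{2/3}.
\]
\end{lem}
\begin{proof}
Put $\tau'=\tau+\eps$, $\ell=(\eps\tau)^{1/3}$ and $H=24\,\ell\tau/\eps$. For small $\tau$,
\[
\tau'\le\ell,\qquad48\,\ell\le H\le24\sqrt\tau,\qquad\ell^2H=24\,\tau^2,\qquad\ell\eps\ge\tau^2 .
\]
There are at least $c/H$ disjoint intervals $I$ of length $3H$ in $[0,\frac12]$. Since $\tau^2/H=\ell^2/24$, it suffices to prove that each of them satisfies
\begin{equation}\label{block}
|\mathcal B\cap(I\times I)|+\int_I(\tau j-t)^2\,dt\ge c\tau^2 .
\end{equation}

Call an interval of length $\tau'$ a \emph{window}. Call it \emph{good} if $|\tau j(t)-t|\le\ell$ on more than half of it. If the first or the last third of $I$ contains no good window, the integral in \eqref{block} is at least $\ell^2H/4$, and we are done. Otherwise $I$ contains good windows $[t_1,t_1+\tau']$ and $[t_2,t_2+\tau']$ with $D=t_2-t_1\ge H$.

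Consider the integers $i$ with $t_1+2\ell<\tau i<t_2-2\ell$. Their number $N$ satisfies $N\tau\ge D-5\ell\ge H/2$, so $N\eps\ge12\,\ell$. For each of them, the continuous function
\[
t\mapsto\int_t^{t+\tau'}\operatorname{sign}(j(r)-i)\,dr
\]
is negative at $t_1$ and positive at $t_2$. So there is a window $J_i\subset[t_1,t_2+\tau']$ in which $\{j<i\}$ and $\{j>i\}$ have the same measure, say $d_i/2$. Pairs with one point in each of these sets show that
\[
|\mathcal B\cap(J_i\times J_i)|\ge d_i^2/4 .
\]
If some $d_i\ge\tau'/2$, then \eqref{block} follows.

Otherwise the disjoint sets $J_i\cap\{j=i\}$ have measures $\tau'-d_i>\tau'/2$. The windows containing a given point lie in an interval of length $2\tau'$, so there are at most three of them. Disjointness also gives $\sum_i(\tau'-d_i)\le D+\tau'$, whence
\[
\sum_id_i\ge N\tau+N\eps-D-\ell\ge N\eps-6\,\ell\ge N\eps/2 .
\]
By the Cauchy--Schwarz inequality,
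\[
|\mathcal B\cap(I\times I)|\ge\frac1{12}\sum_id_i^2\ge\frac{N\eps^2}{48}\ge\frac{\ell\eps}4\ge\frac{\tau^2}4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{Step 1: the system.} Fix an integer $k>12$ with $6/k\le\eta$. For $m\ge1$ let $\tau_m=2^{-km}$ and $s_m=4^{-m}$. Choose distinct points $e_m(j)$, $0\le j\le2/\tau_m$, in the grid $2^{-m}\mathbb Z^k\cap[0,2]^k$. This is possible because the grid has $(2^{m+1}+1)^k$ points.

Control values have the form $u=(\sigma,p,q,s,\lambda)\in\R\times\R^k\times\R^k\times\R\times\R$. Let
\[
U_m=\Big\{\big(\sigma,e_m(j),e_m(j+1),s_m,\tfrac14s_m\tau_m\big):\ 0\le j<2/\tau_m,\ \ j\tau_m\le\sigma\le(j+1)\tau_m\Big\},
\]
and call $j$ the \emph{index} of such a point. Let $U$ be the closure of $\bigcup_mU_m$. It is compact, and the added points have $s=\lambda=0$. Define
\[
G_0(u,\tilde u)=|p-\tilde p|^2\,|p-\tilde q|^2\,|q-\tilde p|^2,\qquad G(u,\tilde u)=G_0(u,\tilde u)-\tfrac12(s+\tilde s).
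\]
For two points of $U_m$, $G_0$ vanishes if their indices differ by at most one. Otherwise $G_0\ge\delta_m:=2^{-6m}=\tau_m^{6/k}$.

The polynomial $G$ is symmetric. So $G=Sb(u)\cdot b(\tilde u)$ for a symmetric matrix $S$, where $b(u)$ lists the monomials in $u$ of degree at most $6$. Let $w_0$ be the coordinate of $w$ belonging to the monomial $1$, so that $w_0(t)=t^+$. Put $\Phi(w,u)=(w_0-\sigma)^2+\lambda$, and take the problem given by Lemma \ref{real}, with $\kappa\le1$. Then
\begin{equation}\label{energy}
E_\tau(\theta,u)=\int_0^\theta(\lambda-s\tau)\,dt+\int_0^\theta\big((t-\tau)^+-\sigma\big)^2dt+\iint_{\Sigma_\tau(\theta)}G_0+O(\tau^2).
\end{equation}

\emph{Step 2: the delay selects $U_m$.} Let $|\tau-\tau_m|\le\tau_m/2$. On $U_m$ the first integrand in \eqref{energy} equals
\[
\Lambda_m(\tau):=s_m(\tau_m/4-\tau)\in[-\tau,-s_m\tau/2].
\]
On $U_{m'}$ with $m'<m$ it is nonnegative, and at all the remaining points of $U$ it is at least $-s_m\tau/4$. So outside $U_m$ it exceeds $\Lambda_m(\tau)$ by at least $s_m\tau/4$. For a control $u$ let $Z=\{t\in[0,\frac12]:u(t)\notin U_m\}$, and
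\[
\mathcal E_\tau(u)=\tfrac14s_m\tau|Z|+\int_0^{1/2}\big((t-\tau)^+-\sigma\big)^2dt+\iint_{\Sigma_\tau(1/2)}G_0\ \ge0 .
\]
Every hitting time then satisfies $(1-\kappa\Lambda_m(\tau))\,\theta\ge1+\kappa\mathcal E_\tau(u)-C\tau_m^2$. Therefore
\begin{equation}\label{below}
T(\tau)\ge1+\kappa\Lambda_m(\tau)+\tfrac\kappa2\inf_u\mathcal E_\tau(u)-C\tau_m^2 .
\end{equation}

For $\tau=\tau_m$, use the $U_m$-valued control with $\sigma(t)=(t-\tau_m)^+$ and index $\lfloor\sigma(t)/\tau_m\rfloor$. At times less than $\tau_m$ apart its indices differ by at most one. So the second and third integrals in \eqref{energy} vanish, and
\begin{equation}\label{above}
T(\tau_m)\le1+\kappa\Lambda_m(\tau_m)+C\tau_m^2 .
\end{equation}
In particular $T(\tau_m)\to1$, and $T(0)=1$ by Theorem \ref{lip}. Since $\Lambda_m$ is affine, \eqref{below} and \eqref{above} give
\begin{equation}\label{gap}
\Delta_\eps T(\tau_m)\ge\tfrac\kappa2\inf_u\mathcal E_{\tau_m+\eps}(u)-C\tau_m^2,\qquad 0<\eps\le\tau_m/2 .
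\end{equation}

\emph{Step 3: the lower bounds.} Let $m$ be large, $\tau_m^{5/4}\le\eps\le\tau_m/2$ and $\tau'=\tau_m+\eps$. Given $u$, let $j(t)$ be the index of $u(t)$ for $t\notin Z$, and let $j(t)=\lfloor t/\tau_m\rfloor$ for $t\in Z$. With $\mathcal B$ as in Lemma \ref{count},
\[
\iint_{\Sigma_{\tau'}(1/2)}G_0\ge\delta_m\big(|\mathcal B|-2\tau'|Z|\big),\qquad
(\tau_mj-t)^2\le2\big((t-\tau')^+-\sigma\big)^2+C\tau_m^2 .
\]
Since $s_m\ge8\delta_m$, the first term of $\mathcal E_{\tau'}$ absorbs $2\delta_m\tau'|Z|$. Lemma \ref{count} then gives
\[
\mathcal E_{\tau'}(u)\ge c\,\delta_m(\eps\tau_m)^{2/3}-C\tau_m^2 .
\]
Now $\delta_m(\eps\tau_m)^{2/3}\ge\tau_m^{3/2+6/k}$ and $k>12$. So for large $m$ the terms $C\tau_m^2$, here and in \eqref{gap}, are absorbed. As $\delta_m\ge\tau_m^\eta$, the first inequality of the theorem holds after discarding finitely many $m$.

Finally, let $0<\eps\le\tau_m^{5/4}$ and $N=\lceil\tau_m^{5/4}/\eps\rceil$, so that $\tau_m^{5/4}\le N\eps\le2\tau_m^{5/4}\le\tau_m/2$. In the identity
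\[
\Delta_{N\eps}T(\tau_m)=\sum_{|i|<N}(N-|i|)\,\Delta_\eps T(\tau_m+i\eps)
\]
the weights add up to $N^2$, and the left side is at least $c\tau_m^{\eta+3/2}$. So for some $i$
\[
\Delta_\eps T(\tau_m+i\eps)\ge c\,\tau_m^{\eta+3/2}N^{-2}\ge c\,\tau_m^\eta\,\eps^2/\tau_m .\qedhere
\]
\end{proof}

The upper and lower bounds together decide every estimate of power type.

\begin{cor}\label{powers}
For $a,b\in\R$ the following are equivalent.
\begin{itemize}
\item[(i)] For every problem satisfying $(H_1)$--$(H_5)$, in any dimension, and every $x\in\mathcal X$ with $x'$ of bounded variation and $0<T(0,x)<\infty$, there is $C$ such that
\[
T(\tau+\eps,x)+T(\tau-\eps,x)-2T(\tau,x)\le C\eps^a\tau^b
\]
for all small $\tau$ and all $0<\eps\le\tau$.
\item[(ii)] $a\le2$, $\ 5a+4b\le6$ and $\ 3a+3b\le4$.
\end{itemize}
\end{cor}
\begin{proof}
Write $\eps=\tau^p$ with $p\ge1$. Then $\omega(\tau,\eps)=\tau^{\varphi(p)}$, where $\varphi(p)=\max\{2p-1,\frac23(p+1)\}$. This function is piecewise affine, with $\varphi(1)=\frac43$, a single corner $\varphi(\frac54)=\frac32$, and final slope $2$. So (ii) says that $ap+b\le\varphi(p)$ for all $p\ge1$. Since $\eps^2\le\omega(\tau,\eps)$, Theorem \ref{main} shows that (ii) implies (i). Conversely, (i) and Theorem \ref{sharp} give $ap+b\le\varphi(p)+\eta$ for all $p>1$ and $\eta>0$, which implies (ii).
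\end{proof}

\section{Conclusions}\label{concl}

For targets with the interior sphere property, the Lipschitz estimate of \cite{CP} holds jointly in the delay and the history, up to zero delay. The semiconcavity estimate keeps the exponent $2$ in the history, uniformly in the delay. In the delay itself, the best exponent valid in all dimensions is $6/5$, and the worst increments are those of size $\tau^{5/4}$.

Three questions remain open. The dimension of the examples in Theorem \ref{sharp} grows as $\eta\to0$, so the best exponent in a fixed dimension is not determined. In the plane it lies between $6/5$ and $4/3$, by Theorems \ref{main} and \ref{plane} and the dyadic summation in the proof of Corollary \ref{zero}. We also do not know whether the factor $\tau^\eta$ can be removed from the lower bounds, or whether the term $|\eps|^{4/3}$ can be dropped from \eqref{mainest} for merely Lipschitz histories.

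\end{document}
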